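# Weisfeiler–Leman Test on Adaptive Liftings: The VC Dimension of the Cells Determines the Expressive Power of Topological Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A topological neural network lifts a graph to a complex and passes messages between the cells. The Combinatorial Complex Weisfeiler–Leman (CCWL) test describes message passing on a given complex. It leaves open how much power the lifting adds, especially when the lifting is learned, repeated, and free to create cells of any size and rank. In this paper, we determine this power up to a constant factor. For every pair of graphs, the least Weisfeiler–Leman (WL) dimension that distinguishes them is within a constant factor of the least Vapnik–Chervonenkis (VC) dimension of the cells that a deterministic adaptive lifting must create for CCWL to distinguish them. Cell size, rank, and the number of lifting stages play no further role. Consequently, a combinatorial complex built with $N$ cells is never stronger than $O(\log N)$-WL on the input graph. We prove logarithmic bounds also for cyclic lifting with unbounded ring size and for regular cell complexes of fixed dimension. When cells may be arbitrary sets of cells, nested to depth $r$, the VC dimensions of the levels multiply and the bound becomes $O((\log N)^r)$, which is tight for every fixed $r$. The proof replaces cells by low-order moments and needs no symmetry of the input.

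## I. Introduction

Much of the data given to topological neural networks consists of ordinary graphs. A *lifting* first turns the graph into a hypergraph, a simplicial complex, a cell complex, or a combinatorial complex (CC). Messages are then passed between the cells [2]–[4]. Early liftings attached cells to cliques or short rings. Recent ones are adaptive: a network inspects the current complex and decides which cells to add [5], [6].

The WL hierarchy is the usual scale for the power of such models. Chen et al. [1] formulate CCWL as a common refinement for these domains, show that it simulates their WL tests under suitable liftings, and study which neighborhoods it needs. They name adaptive lifting as a direction for future work. Their simulation theorem bounds the power of a lifted network from below. It does not say how far a lifting can go, or which feature of the complex produces the gain.

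Known upper bounds treat a cell as a tuple of its vertices, so they grow with the cell size [9], [10]. They give nothing for large vertex sets, which are a main reason to use CCs. Unfolding the definition of an adaptive cell does not help either. A cell depends on several earlier cells, each of which depends on several more.

We show that the relevant feature is the VC dimension of the cells. Let $\kappa(G,H)$ be the least number of variables with which counting logic distinguishes $G$ from $H$. Thus $k$-WL distinguishes them exactly when $\kappa(G,H)\le k+1$. Let $\mathrm{vc}_s(G,H)$ be the least VC dimension of the vertex sets that an adaptive lifting must create for CCWL to distinguish them, where the lifting may copy vertices and its rules handle $s\ge3$ objects at a time. We prove, for all non-isomorphic graphs,

$$\mathrm{vc}_s(G,H)\;\le\;\kappa(G,H)\;\le\;(6s-3)\,\mathrm{vc}_s(G,H). \tag{1}$$

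The first inequality follows from a standard construction. The second is the main result. Our contributions are as follows.

- **Unified characterization.** We prove (1) for every deterministic equivariant lifting strategy of this kind. The rules need not be computable, and the number of stages is arbitrary.
- **Bounds for each domain.** We obtain logarithmic bounds for hypergraphs, CCs, and regular cell complexes of fixed dimension. The cyclic lifting used in [1] is bounded by the logarithm of the number of rings, whatever their length.
- **Tight complexity trade-off.** For nested cells we prove a product formula and show that it is optimal. Some $n$-vertex pairs need $2^{\Theta(n^{1/r})}$ sets at nesting depth $r$, for every fixed $r$.

## II. Related Work

In this section, we review work on liftings and on algorithms that create sets, and identify the sources of our tools. Table I summarizes the new bounds.

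### A. Liftings for Topological Neural Networks

Clique and cyclic liftings were analyzed by Bodnar et al. [2], [3], and learned liftings were proposed in [5], [6]. Eitan et al. [7] exhibit complexes that message passing cannot distinguish. Akbari et al. [8] relate higher-order CCWL tests to counting logics whose variables range over the cells of a given complex. We instead compare a lifted network with WL on the vertices of the input graph. For bounded patterns, such comparisons appear in [9], [10]. In the other direction, it is well known that higher-order WL can be simulated by message passing on a structure built from tuples; see [11]. Lemma 12 is a simplicial form of this fact. The VC dimension in [21] is that of a class of classifiers, a different quantity from ours.

**Table I.** Bounds on $\kappa(G,H)$ for every pair that the lifted network distinguishes. The width $s$ is fixed, and $N$ counts the vertices and all created sets.

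| Sets created | Bound | Result |
|---|---|---|
| Vertex sets of VC dimension $d$ | $O(d)$, hence $O(\log N)$; tight | Theorems 13, 19 |
| $\rho$ rings of any length | $O(\log(\rho+2))$ | Corollary 15 |
| Regular cells of fixed dimension | $O(\log N)$ | Theorem 17 |
| Sets nested to fixed depth $r$ | $O((\log N)^r)$; tight | Corollary 18, Theorem 19 |

### B. Expressive Power of Set-Creating Algorithms

Our model is a nonuniform relative of Choiceless Polynomial Time [13] and Deep Weisfeiler–Leman [14]. The closest earlier work is by Dawar, Richerby, and Rossman [15]. They distinguish Cai–Fürer–Immerman (CFI) graphs [12] by nested sets that encode parities, and they prove that polynomially many sets of bounded nesting depth do not suffice. Theorem 19 adapts their parity objects. A recent preprint [16] gives a polynomial-time query that remains out of reach with unbounded nesting.

These lower bounds concern specially constructed inputs, and the proof in [15] uses their large automorphism groups. Our bound is a simulation on all graphs, rigid ones included. It depends on the VC dimension, which may stay constant as the number of sets grows.

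One could try to name each cell by a few vertices, but the teaching-set bound of [20] is quadratic in the VC dimension. We avoid naming cells. We use the polynomial proof of the Sauer–Shelah lemma [17], [18], together with the idea, familiar from truncated moment problems [19], that a finite configuration is encoded by its moment matrices. Counting the indices of tensor expressions to bound WL dimension follows [10].

## III. Preliminaries

In this section, we recall CCs, VC dimension, the CCWL test, and counting logic. Graphs are finite, simple, and possibly vertex-colored. Logarithms have base 2, and $[P]$ is the indicator of a statement $P$.

### A. Combinatorial Complexes

**Definition 1 (Combinatorial Complex [4]).** A CC consists of a finite base set, a family of nonempty subsets called cells, and a rank function $\mathrm{rk}$ from cells to nonnegative integers. Every singleton is a cell of rank 0, and rank is monotone under inclusion. We write $\sigma\prec\tau$ if $\sigma\subset\tau$ and $\mathrm{rk}(\tau)=\mathrm{rk}(\sigma)+1$.

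**Definition 2 (VC Dimension).** A set family $F$ *shatters* $Y$ if every subset of $Y$ equals $Y\cap\sigma$ for some $\sigma\in F$. The largest size of a shattered set is $\mathrm{VC}(F)$, with $\mathrm{VC}(\emptyset)=0$.

For nonempty $F$, this number is at most $\log|F|$ and at most the size of the largest set.

**Lemma 3 ([17], [18]).** *Let $F$ be a family of subsets of a finite set, with $\mathrm{VC}(F)\le d$. Then the functions $\sigma\mapsto[Y\subseteq\sigma]$ with $|Y|\le d$ span $\mathbb R^F$.*

*Proof.* Put $x_y(\sigma)=[y\in\sigma]$. The multilinear monomials in the $x_y$ span $\mathbb R^F$. If $|Y|>d$, some $Z\subseteq Y$ is not of the form $Y\cap\sigma$. Hence $\prod_{y\in Z}x_y\prod_{y\in Y\setminus Z}(1-x_y)$ vanishes on $F$. Expanding it expresses $\prod_{y\in Y}x_y$ through monomials of lower degree. Induction on the degree finishes the proof. ∎

### B. Combinatorial Complex Weisfeiler–Leman

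**Definition 4 (CCWL Test [1]).** The initial color of a cell records its rank and any attributes. In each iteration, the new color of $\sigma$ is an injective hash of its old color $c(\sigma)$ and four multisets:

1. Boundary: $\{\!\{c(\delta):\delta\prec\sigma\}\!\}$.
2. Co-boundary: $\{\!\{c(\delta):\sigma\prec\delta\}\!\}$.
3. Lower adjacency: $\{\!\{(c(\tau),c(\delta)):\delta\prec\sigma,\ \delta\prec\tau,\ \tau\ne\sigma\}\!\}$.
4. Upper adjacency: $\{\!\{(c(\tau),c(\delta)):\sigma\prec\delta,\ \tau\prec\delta,\ \tau\ne\sigma\}\!\}$.

The test *distinguishes* two complexes if their color histograms differ at some iteration. It uses only $\prec$ and the initial colors, so it applies to any ranked incidence structure.

Let $\mathsf C^k$ be first-order logic with counting quantifiers and $k$ reusable variables. We write $G\equiv_kH$ if two structures satisfy the same $\mathsf C^k$ sentences. For non-isomorphic graphs, $\kappa(G,H)$ is the least $k$ with $G\not\equiv_kH$. The $k$-WL test distinguishes $G$ and $H$ exactly when $G\not\equiv_{k+1}H$ [12].

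A function of at most $k$ elements is *$k$-definable* if it takes equal values on tuples that satisfy the same $\mathsf C^k$ formulas, whether they lie in one structure or in two. On two fixed finite structures, each level set of such a function is given by a single formula, since only finitely many types occur. This gives two standard facts.

- **(D1)** The $k$-definable functions are closed under pointwise operations, reordering variables, adding unused variables up to a total of $k$, and summing over a variable.
- **(D2)** If $G\equiv_kH$, a $k$-definable function with no variables has the same value on both. In particular, a real $k$-definable function that vanishes on $G$ vanishes on $H$, as summing its square shows.

## IV. Methods

In this section, we first define adaptive liftings. We then eliminate their cells in favor of moments and deduce (1). Finally, we specialize the result to graphs, hypergraphs, simplicial complexes, and cell complexes.

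### A. Adaptive Lifting Maps

**Definition 5 (Adaptive Lifting).** An *adaptive lifting $f$ of width $s\ge3$* consists of rules $R_1,\dots,R_T$ and an output rule. On a graph $G$ it builds structures $G_0=G,G_1,\dots,G_T$.

1. The elements of $G_t$, called *objects*, are partitioned into *batches* $F_0=V(G),F_1,\dots,F_t$. The relations are the edges and colors of $G$, a unary predicate for each batch, and membership $\in$.
2. The rule $R_t(\bar a,y)$ is an $s$-definable $\{0,1\}$-valued function on $G_{t-1}$, where $\bar a$ is a tuple of $s-1$ objects. It defines the sets $\sigma_{\bar a}=\{y:R_t(\bar a,y)=1\}$.
3. The batch $F_t$ has one new object for each distinct nonempty set $\sigma_{\bar a}$, with the elements of that set as its members. Equal sets in different batches are different objects.
4. The output $f(G)$ is a complex whose cells are objects of $G_T$. The choice of cells, their ranks, their initial colors, and the relation $\prec$ are $s$-definable in $G_T$.

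A rule may run any equivariant network whose layers use at most $s$ object variables, including CCWL on the current complex, and select new cells from the result. For example, it may form neighborhoods, unions, intersections, connected components, or sets obtained by thresholding learned scores. Random sampling and arbitrary tie-breaking are excluded. Our theorems concern one pair of graphs at a time, so $T$ and the rules may depend on the input size.

**Definition 6 (Weight and Flatness).** Fix $G$, and put $d_t=\max\{1,\mathrm{VC}(F_t)\}$. Let $U_t$ be the set of indices $u$ such that $F_u$ contains a member of a set in $F_t$. Define

$$w_0=1,\qquad w_t=d_t\cdot\max_{u\in U_t}w_u,\qquad w(f,G)=\max_t w_t,$$

where an empty maximum is 1. We call $w(f,G)$ the *weight*.

The *base batches* are $F_0$ and, recursively, the batches that consist of singletons of objects in base batches. Their objects are the *base elements*: the vertices and labeled copies of vertices. A batch is *flat* if it consists of sets of base elements. The lifting is *flat on $G$* if all of $F_1,\dots,F_T$ are flat.

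The cells of a CC are sets of base elements, so flat liftings are the ones that build CCs. Base batches have weight 1. Hence a flat lifting has $w(f,G)=\max_t d_t$, which we call its *VC dimension on $G$*. Auxiliary sets count toward this number. If every created set is kept as a cell, it is at most the VC dimension of the output complex, or 1 if that is larger.

**Lemma 7.** *If $G_T\equiv_sH_T$, then CCWL does not distinguish $f(G)$ and $f(H)$.*

*Proof.* The initial coloring is $s$-definable. Suppose the current coloring is. The multiplicity of a color or a color pair in any of the four multisets is a sum, over $\delta$ or over $\tau$ and $\delta$, of an $s$-definable function of at most three variables. By (D1), the next coloring is $s$-definable. By (D1) and (D2), all histograms agree. ∎

### B. Eliminating Cells by Moments

Fix a lifting of width $s$, integers $w\ge1$ and $B\ge sw$, and graphs with

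$$G\equiv_{3B}H.$$

In this subsection, every function or matrix is a pair, with one component on $G$ and one on $H$. Operations act on both components. We write $V$ for the vertex set and call a real function of vertices *invariant* if it is $3B$-definable.

**Definition 8 (Charts and Tame Functions).** A *chart of order $e_t\le w$* for $F_t$ is a real matrix $M_t$ with columns indexed by $F_t$ and rows indexed by a finite disjoint union of powers $V^m$, where $0\le m\le e_t$. The list of powers is the same on both graphs, and the columns are linearly independent on both graphs. A function of row indices is invariant if each of its blocks is.

A function $g$ on $F_{t_1}\times\dots\times F_{t_q}$ has *order* $e_{t_1}+\dots+e_{t_q}$. It is *tame* if its order is at most $B$ and its *transform*

$$\hat g=(M_{t_1}\otimes\dots\otimes M_{t_q})\,g$$

is invariant. A variable that ranges over several batches is treated batch by batch.

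The batches $F_0,\dots,F_t$ are *charted* if each has a chart, $M_0$ is the identity with $e_0=1$, and:

1. for $u\le t$ and $q\in\{1,2,3\}$, the moment tensor $M_u^{(q)}(i_1,\dots,i_q)=\sum_{\sigma\in F_u}\prod_{l=1}^qM_u(i_l,\sigma)$ is invariant;
2. for $u<u'\le t$, the indicator of membership on $F_u\times F_{u'}$ is tame.

Three moments suffice to add, multiply, and sum functions of cells while referring only to vertices.

**Lemma 9.** *Suppose $F_0,\dots,F_t$ are charted.*

*(a) Tame functions are closed under pointwise operations, reordering variables, adding unused variables up to order $B$, and summing over a variable.*

*(b) Every real $s$-definable function on $G_t$ and $H_t$ is tame.*

*(c) A tame function that vanishes on $G$ vanishes on $H$. A tame function with no variables has the same value on both.*

*In particular, $G_t\equiv_sH_t$.*

*Proof.* For a chart $M$, put $Q=MM^{\mathsf T}=M^{(2)}$. Choose one polynomial $p$ with $p(0)=0$ and $p(\lambda)=1/\lambda$ for every nonzero eigenvalue $\lambda$ of $Q$ on either graph. Then $P=p(Q)$ is the Moore–Penrose inverse of $Q$ on both graphs. It is invariant by (D1), since a matrix product uses at most $3w$ vertex variables. The columns of $M$ are independent, so

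$$M^{\mathsf T}PM=I. \tag{2}$$

(a) Linear combinations, constants, and reorderings are immediate. Adding an unused variable replaces $\hat g$ by $\hat g\otimes M^{(1)}$. By (2), summing over the last variable replaces $\hat g$ by

$$\sum_{j,l}\hat g(\,\cdot\,,j)\,P(j,l)\,M^{(1)}(l).$$

Both expressions are invariant.

Let $g,h$ be tame on $F_{t_1}\times\dots\times F_{t_q}$. The coefficient tensor $a_g=(P_{t_1}\otimes\dots\otimes P_{t_q})\hat g$ is invariant. By (2), $g=(M_{t_1}^{\mathsf T}\otimes\dots\otimes M_{t_q}^{\mathsf T})a_g$, and likewise for $h$. Therefore

$$\widehat{gh}(\bar\imath)=\sum_{\bar\jmath,\bar l}a_g(\bar\jmath)\,a_h(\bar l)\prod_{z=1}^qM_{t_z}^{(3)}(i_z,j_z,l_z).$$

This expression uses at most $3B$ vertex variables, so $gh$ is tame. Any pointwise operation agrees with a polynomial on the finitely many values that occur on the two graphs. This proves (a).

(b) Equality on $F_u\times F_u$ has transform $M_u^{(2)}$, and membership is tame by assumption. Adjacency and vertex colors are tame because $M_0=I$. All other restrictions of atomic formulas to batches are constant. Any $s$ variables have order at most $sw\le B$, so (a) shows by induction that the indicator of every $\mathsf C^s$ formula is tame. An $s$-definable function is a finite linear combination of such indicators.

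(c) Apply (D2) to the transform, and use that the charts are injective on $H$. The last assertion follows by applying (b) and (c) to sentences. ∎

The next lemma adds one batch. Its conclusion has the same budget $B$ as its hypothesis, which is why the number of stages does not matter.

**Lemma 10.** *Let $B\ge(2s-1)w$, and suppose $F_0,\dots,F_{t-1}$ are charted. Let $A_\lambda(\bar y,\bar a)$ be finitely many tame functions, where $\bar a$ is the parameter tuple of $R_t$, and for each $\lambda$ the tuple $\bar y$ ranges over a product of earlier batches of order at most $e_t\le w$. Assume that, on $G$:*

1. *$A_\lambda(\bar y,\bar a)$ depends on $\bar a$ only through $\sigma_{\bar a}$;*
2. *the functions $\sigma_{\bar a}\mapsto A_\lambda(\bar y,\bar a)$, for all $\lambda$ and $\bar y$, span $\mathbb R^{F_t}$.*

*Then $F_t$ has a chart of order $e_t$ with which $F_0,\dots,F_t$ are charted.*

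*Proof.* By Lemma 9, $R_t$ is tame. So is

$$\mathrm{eq}(\bar a,\bar b)=[\sigma_{\bar a}=\sigma_{\bar b}]=\Big[\sum_y\big(R_t(\bar a,y)-R_t(\bar b,y)\big)^2=0\Big],$$

whose definition uses $2s-1$ object variables. The function

$$\mathrm{eq}(\bar a,\bar b)\big(A_\lambda(\bar y,\bar a)-A_\lambda(\bar y,\bar b)\big)$$

has order at most $(2s-1)w$, so it is tame. It vanishes on $G$, hence on $H$. Thus $A_\lambda(\bar y,\sigma)$ is well defined for $\sigma\in F_t$ on both graphs.

The function $\theta(\bar a)=[\sigma_{\bar a}\ne\emptyset]\big/\sum_{\bar b}\mathrm{eq}(\bar a,\bar b)$ is tame. Weighting by $\theta$ turns a sum over $\bar a$ into a sum over $F_t$ in which each set occurs once.

Define the column of $M_t$ at $\sigma$ by stacking, over $\lambda$, the transforms of the functions $\bar y\mapsto A_\lambda(\bar y,\sigma)$. For $q\le3$, the blocks of $M_t^{(q)}$ are the transforms of

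$$(\bar y_1,\dots,\bar y_q)\mapsto\sum_{\bar a}\theta(\bar a)\prod_{l=1}^qA_{\lambda_l}(\bar y_l,\bar a).$$

The summand has order at most $(s+2)w\le(2s-1)w$. By Lemma 9 this function is tame, so $M_t^{(q)}$ is invariant. Similarly, the blocks of the transform of membership on $F_u\times F_t$ are the transforms of the tame functions

$$(y,\bar y)\mapsto\sum_{\bar a}\theta(\bar a)R_t(\bar a,y)A_\lambda(\bar y,\bar a).$$

It remains to show that the columns of $M_t$ are independent. On $G$, this follows from assumption 2 and the injectivity of the earlier charts. For $H$, form $Q=M_t^{(2)}$ and $P=p(Q)$ as in Lemma 9; that construction does not use independence. The numbers

$$\operatorname{rank}M_t=\sum_{i,j}P(i,j)Q(i,j),\qquad |F_t|=\sum_{\bar a}\theta(\bar a) \tag{3}$$

each have the same value on $G$ and $H$. They are equal on $G$, so they are equal on $H$. ∎

### C. The VC Dimension Framework

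**Theorem 11.** *Let $f$ be an adaptive lifting of width $s$, and let $k=(6s-3)\,w(f,G)$. If $G\equiv_kH$, then $G_T\equiv_sH_T$. Hence, if CCWL distinguishes $f(G)$ and $f(H)$, then*

$$\kappa(G,H)\le(6s-3)\,w(f,G).$$

*Proof.* Put $w=w(f,G)$ and $B=(2s-1)w$, so that $k=3B$. We chart the batches in turn, with $e_t=w_t$. The identity chart of $F_0$ has invariant moments.

At stage $t$, consider the monomials

$$A(y_1,\dots,y_j,\bar a)=\prod_{i=1}^jR_t(\bar a,y_i),\qquad 0\le j\le d_t,$$

where each $y_i$ ranges over a batch $F_u$ with $u\in U_t$. The tuple $\bar y$ has order at most $d_t\max_{u\in U_t}w_u=w_t$. The monomials are therefore tame by Lemma 9. They depend on $\bar a$ only through $\sigma_{\bar a}$, and on $G$ they span $\mathbb R^{F_t}$ by Lemma 3. Lemma 10 charts $F_t$.

After stage $T$, Lemma 9 gives $G_T\equiv_sH_T$. Lemma 7 gives the last assertion. ∎

**Remark.** The theorem assumes nothing about the sets created on $H$. Its conclusion also bounds every higher-order test on the lifted complex that uses at most $s$ object variables.

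We next show that the bound is attained, up to a constant factor, on every pair.

**Lemma 12.** *For each $k\ge1$ there is a flat lifting $f_k$ of width 3 and VC dimension at most $k$, with simplicial output, such that CCWL distinguishes $f_k(G)$ and $f_k(H)$ whenever $G\not\equiv_kH$.*

*Proof.* Create $k$ copies $V_1,\dots,V_k$ of the vertex set. For each $J\subseteq\{1,\dots,k\}$ with $|J|\ge2$, create the batch of sets that consist of one element from each $V_i$, $i\in J$. It arises from the batch for a smaller index set by adding one element, which is a rule of width 3. All sets have size at most $k$.

The output is the simplicial complex with these sets as simplices and the copies as 0-cells. A 0-cell is colored by its copy index and the color of its vertex. A 1-cell is colored by whether its two underlying vertices are equal, adjacent, or neither. These data are 3-definable.

Identify each simplex with an assignment of vertices to the variables $x_i$, $i\in J$. Suppose CCWL does not distinguish the two complexes, and take the stable coloring of their disjoint union. Give the two empty assignments one further color. By induction on the rank, using boundaries, a color determines the domain $J$ and the atomic formulas that the assignment satisfies.

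We claim that assignments $\alpha,\beta$ of equal color satisfy the same $\mathsf C^k$ formulas with free variables in their domain $J$. Only the step for a counting quantifier over $x_i$ needs proof. The restrictions of $\alpha$ and $\beta$ to $J\setminus\{i\}$ have equal color: they are $\alpha,\beta$ themselves, or both empty, or the unique boundary cells with that domain. Their extensions to $x_i$ then have equal color multisets. This follows from the co-boundary multisets, or from the histograms if the restrictions are empty. The induction hypothesis proves the claim. For the empty assignments it gives $G\equiv_kH$. ∎

For non-isomorphic graphs, let $\mathrm{vc}_s(G,H)$ be the least VC dimension on $G$ of a width-$s$ lifting $f$, flat on $G$, for which CCWL distinguishes $f(G)$ and $f(H)$.

**Theorem 13.** *For every $s\ge3$ and all non-isomorphic graphs $G,H$,*

$$\mathrm{vc}_s(G,H)\le\kappa(G,H)\le(6s-3)\,\mathrm{vc}_s(G,H).$$

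*Proof.* Lemma 12 with $k=\kappa(G,H)$ gives the first inequality, since a rule may ignore extra parameters. The weight of a flat lifting is its VC dimension, so Theorem 11 gives the second. ∎

Thus a set of graph pairs can be distinguished by CCWL on flat liftings of bounded width and bounded VC dimension exactly when a fixed level of the WL hierarchy distinguishes it.

**Remark.** Some restriction on how cells are found is necessary. The map that adds one extra cell exactly when its input is isomorphic to $G$ is faithful in the sense of [1], and it separates $G$ from every other graph. For complexes of arbitrary origin, including native ones, our argument shows that the information available to CCWL lies in low-order co-degrees.

**Corollary 14.** *Let $\mathcal{CC}_1,\mathcal{CC}_2$ be CCs, and suppose the cells of each rank in $\mathcal{CC}_1$ have VC dimension at most $d$, where $d\ge1$. Let $D_i$ be the structure on the base set of $\mathcal{CC}_i$ that labels each tuple of length $0,\dots,3d$ by the number of cells of each rank containing it. If $D_1\equiv_{9d}D_2$, then CCWL, initialized by rank, does not distinguish the complexes.*

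*Proof.* Use Section IV-B with $D_1,D_2$ in place of $G,H$, and with $s=3$, $w=d$, $B=3d$. Let the cells of each rank form a batch, and put $M((y_1,\dots,y_j),\sigma)=\prod_i[y_i\in\sigma]$ for $0\le j\le d$. The moment tensors and the transform of membership are co-degrees, so they are invariant.

The columns are independent on $\mathcal{CC}_1$ by Lemma 3. The matrix ranks agree by the first formula in (3), and the numbers of cells agree by the label of the empty tuple. Hence the columns are independent on $\mathcal{CC}_2$ as well. Lemma 9 gives $\mathsf C^3$-equivalence for membership and the batch predicates. These define $\prec$ with three variables, so the proof of Lemma 7 applies. ∎

### D. Specialization to Four Combinatorial Structures

**Case 1 (Graphs and Hypergraphs).** New edges and hyperedges are vertex sets, so these liftings are flat. Any sequence of rewiring steps has VC dimension at most 2. A hypergraph lifting is bounded by the VC dimension of its hyperedges, however large they are.

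**Case 2 (Simplicial and Cellular Complexes).** A lifting that creates only simplices of dimension at most $r$ has VC dimension at most $r+1$, and Lemma 12 shows that the resulting bound $O(r)$ is tight. Cell complexes raise two further issues. Rings are specified by a property rather than by a rule, and higher cells need not be determined by their vertex sets. We treat these in turn.

A *ring* is an induced cycle of length at most $\ell$. The cyclic lifting of [1], [3] has the vertices, edges, and rings as its cells. Taking $\ell$ at least the number of vertices removes the length restriction.

**Corollary 15.** *Suppose $G$ has $\rho$ rings, and CCWL distinguishes the cyclic liftings of $G$ and $H$. Then $\kappa(G,H)\le54\log(5\rho+5)$, independently of $\ell$ and of the number of vertices.*

*Proof.* Call an induced path with at least three vertices an *arc* if it lies in a ring. An induced path $P$ with $j\ge3$ vertices is an arc exactly when its ends are joined by a path of length at most $\ell-j+1$ whose inner vertices lie outside $P$ and have no neighbor among the inner vertices of $P$. Indeed, the rest of a ring is such a path. Conversely, a shortest such path closes $P$ to a ring.

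Create the edges, then the arcs with $3,\dots,\ell-1$ vertices, and then the rings, all as vertex sets. Each arc or ring has the form $P=a_1\cup\{a_2\}$, where $a_1$ is an edge or a shorter arc and $a_2$ is a vertex. Whether $P$ is an arc of the required size, or a ring, is decided by cardinalities, degrees, and bounded-length reachability. These need three variables besides $a_1,a_2$. The cyclic lifting is therefore a flat lifting of width 5.

Suppose a batch of arcs or rings shatters a set of size $d\ge1$. One ring and its arcs cut out only cyclic intervals of the points on that ring. They give at most $d(d-1)+2\le d^2+1$ traces. Hence

$$2^d\le\rho(d^2+1)\le5\rho\,2^{d/2},$$

so $d\le2\log(5\rho)$. The edges have VC dimension at most 2. The weight is thus at most $2\log(5\rho+5)$, and Theorem 11 applies with $6s-3=27$. ∎

**Definition 16 (Cellular Batches).** Base batches are *cellular of dimension 0*. Another batch is *cellular of dimension $j\ge1$* if its members come from cellular batches of dimension $j-1$ and each of its sets $\sigma$ has the following two properties. Here a *flag* of $\sigma$ is a chain $y_0\in y_1\in\dots\in y_{j-1}\in\sigma$.

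1. For each flag and each $i<j$, at most one other flag differs from it only in position $i$.
2. Any two flags are connected by a sequence of such changes.

A cell of a regular cell complex, presented as the set of its facets, has both properties, because its flags are the top simplices of a triangulated sphere [22]. The definition also admits partly built boundaries, such as paths of edges and discs of faces.

**Theorem 17.** *Let $f$ have width $s$, and suppose every batch created on $G$ is flat or cellular of dimension at most $r$. Let $G_T$ have $N\ge2$ objects. If CCWL distinguishes $f(G)$ and $f(H)$, then*

$$\kappa(G,H)\le3(2s+r)(r+1)\log N.$$

*Proof.* Put $w=\lfloor(r+1)\log N\rfloor$ and $B=(2s+r)w$, and assume $G\equiv_{3B}H$. By Lemmas 7 and 9, it suffices to chart all batches. The monomials in the proof of Theorem 11 give charts of order 1 for base batches and of order at most $w$ for flat batches.

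Let $F_t$ be cellular of dimension $j\ge1$. On $G$, let $\Phi$ be the set of pairs $(\bar y,\sigma)$ with $\sigma\in F_t$ and $\bar y$ a flag of $\sigma$. Then $|\Phi|\le N^{r+1}$. Let $\pi_i$ replace a flag by the other flag that differs only in position $i$, or fix it if there is none. For a word $\omega$ in the $\pi_i$, consider the *tests*

$$[(\omega\bar y)_0=v]\quad(v\text{ a base element}),\qquad[(\omega\bar y)_i\in F_u].$$

*The tests separate $\Phi$.* Suppose $(\bar y,\sigma)$ and $(\bar y',\sigma')$ pass the same tests. We show by induction on $i\le j$ that $(\omega\bar y)_i=(\omega\bar y')_i$ for all $\omega$, where position $j$ holds $\sigma$ or $\sigma'$. The case $i=0$ is immediate. For $i\ge1$, flag connectivity shows that the members of $(\omega\bar y)_i$ are exactly the objects $(\omega'\omega\bar y)_{i-1}$, with $\omega'$ a word in $\pi_0,\dots,\pi_{i-1}$. The two objects in position $i$ therefore have the same members. They lie in the same batch, so they are equal.

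Choose finitely many tests that separate $\Phi$, and identify each pair with the set of these tests that it passes. By Lemma 3, products of at most $w$ tests span $\mathbb R^\Phi$. Summing over the flags of each $\sigma$ maps $\mathbb R^\Phi$ onto $\mathbb R^{F_t}$. Hence the summed products span $\mathbb R^{F_t}$.

*The summed products are tame.* The indicator $\mathrm{fl}(\bar y,\bar a)$ that $\bar y$ is a flag of $\sigma_{\bar a}$ is a product of memberships and $R_t$, so it is tame. For a tame $g(\bar y,\bar a,v)$, we have on the flags in $G$

$$g(\pi_i\bar y)=g(\bar y)+\sum_{z\ne y_i}\mathrm{fl}(\bar y[z/i],\bar a)\big(g(\bar y[z/i])-g(\bar y)\big),$$

where $\bar y[z/i]$ has $z$ in position $i$ and the other arguments of $g$ are suppressed. By induction on $\omega$, each test agrees on these flags with a tame function of $(\bar y,\bar a,v)$.

Multiply at most $w$ such functions, using a separate base variable $v$ for each. Multiply by $\mathrm{fl}$ and sum over $\bar y$. Every intermediate expression has order at most $(r+1)w+(s-1)w+w\le B$. We obtain finitely many tame functions $A_\lambda(\bar v,\bar a)$, with $\bar v$ of order at most $w$, that satisfy both assumptions of Lemma 10. That lemma charts $F_t$. ∎

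## V. Complexity Analysis

We now express the bounds through the number of created sets. A base batch has *depth* 0. Any other batch has depth one more than the largest depth of a batch from which it takes members. Flat liftings have depth at most 1, whatever ranks they assign.

**Corollary 18.** *Let $f$ have width $s$, and suppose every batch created on $G$ has depth at most $r$ and at most $N$ sets, where $N\ge2$. If CCWL distinguishes $f(G)$ and $f(H)$, then*

$$\kappa(G,H)\le(6s-3)(\log N)^r.$$

*Proof.* Every $d_t$ is at most $\log N$, so a batch of depth $h$ has weight at most $(\log N)^h$. Apply Theorem 11. ∎

Every WL lower bound, for any graphs and any task, thus becomes a lower bound on the size of a lifting. We show that the product in Definition 6 and the exponent $r$ are both necessary.

**Theorem 19.** *There is an $\varepsilon>0$ such that, for every sufficiently large even $m$, there are graphs $G,H$ on $7m$ vertices with $\kappa(G,H)\ge\varepsilon m$ and the following property. For all positive integers $b_1,\dots,b_r$ with $b_1\cdots b_r\ge3m/2$, CCWL distinguishes their images under a lifting of width 5, depth at most $r$, and weight at most $b_1\cdots b_r$. This lifting creates at most $2rm^2\,2^{\max_hb_h}$ sets.*

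*Proof.* *The graphs.* Let $Y$ be a connected cubic graph with vertices $v_1,\dots,v_m$, and let $E(v)$ be the set of edges at $v$. For $c:V(Y)\to\mathbb F_2$, the graph $X(c)$ has the vertices

- $(e,a)$, for $e\in E(Y)$ and $a\in\mathbb F_2$;
- $(v,x)$, for $v\in V(Y)$ and $x\in\mathbb F_2^{E(v)}$ with $\sum_ex_e=c(v)$.

Join $(v,x)$ to $(e,x_e)$ for each $e\in E(v)$, and color vertices by their first coordinate. Put $G=X(0)$ and $H=X(\mathbf 1_{v_1})$.

These are the CFI graphs with the matchings between gadgets contracted. The uncontracted pair is $\mathsf C^k$-equivalent if deleting at most $k$ vertices from $Y$ always leaves a component with more than $m/2$ vertices [12]. The contraction is definable with three variables, by keeping the copy of each edge pair at the earlier endpoint. So the equivalence passes to $G,H$ for $k\ge3$. Cubic expanders exist for all large even $m$ [23], and they give $\kappa(G,H)\ge\varepsilon m$.

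*The sets.* Let $D_i$ be the set of edges with exactly one end in $\{v_1,\dots,v_i\}$. Then $D_0=D_m=\emptyset$ and $D_{i-1}\triangle D_i=E(v_i)$. Fix a rooted tree whose leaves are the edges of $Y$, all at distance $r$ from the root, and whose nodes at height $h$ have at most $b_h$ children.

For $0\le i\le m$ and each node $\nu$, we define a family $O_i(\nu)$ of objects with values $\mathrm{val}_i\in\mathbb F_2$. A *value class* is a nonempty set consisting of all objects of the family with one value.

- For a leaf $e$, the family consists of the two vertices $(e,a)$, with value $a\,[e\in D_i]$.
- For a node with children $\mu_1,\dots,\mu_q$, it consists of the unions $Z_1\cup\dots\cup Z_q$, where $Z_j$ is a value class of $O_i(\mu_j)$. The value of the union is the sum of the values of the $q$ classes.

The rules cannot read values, but they can compare them. For $o,o'\in O_i(\nu)$, put $\delta_\nu(o,o')=\mathrm{val}_i(o)+\mathrm{val}_i(o')$. At a leaf $e$ this is $[e\in D_i][o\ne o']$. At an inner node it is $\sum_j\delta_{\mu_j}(z_j,z_j')$, for any members $z_j\in o$ and $z_j'\in o'$ in $O_i(\mu_j)$. Each summand can be evaluated separately, so $\delta_\nu$ is given by a four-variable formula independent of $c$.

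We can therefore create the partial unions $Z_1\cup\dots\cup Z_j$, one batch for each $j$. The rule joins a previous partial union $a_1$, absent for $j=1$, with the value class of an object $a_2\in O_i(\mu_j)$. A batch at height $h$ has at most $2^{b_h}$ sets and takes its members from height $h-1$. There are at most $(m+1)\,r\cdot3m/2\le2rm^2$ batches. This gives the stated depth, weight, and size.

*The distinction.* For $u=(v_i,x)$, $o\in O_{i-1}(\nu)$, and $o'\in O_i(\nu)$, put

$$\eta_\nu(u,o,o')=\mathrm{val}_{i-1}(o)+\mathrm{val}_i(o')+\sum_{e\in E(v_i)\text{ below }\nu}x_e,$$

where a leaf counts as below itself. At a leaf $e\notin E(v_i)$, this is $[e\in D_i][o\ne o']$. At a leaf $e\in E(v_i)$, exactly one of $D_{i-1},D_i$ contains $e$, and $\eta_e=0$ exactly when $u$ is adjacent to the corresponding one of $o,o'$. At an inner node, $\eta_\nu$ is the sum over the children, as for $\delta_\nu$. So it is given by a five-variable formula independent of $c$.

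At the root, the last sum in $\eta_\nu$ equals $c(v_i)$. For $o\in O_i(\mathrm{root})$, put $\gamma_i(o)=\mathrm{val}_i(o)+c(v_1)+\dots+c(v_i)$. Then $\gamma_0=0$, and

$$\gamma_i(o')=\gamma_{i-1}(o)+\eta_{\mathrm{root}}(u,o,o')$$

for every choice of $u$ and $o$. Hence each $\gamma_i$ is given by a five-variable formula independent of $c$. Since $D_m=\emptyset$, we have $\gamma_m=\sum_vc(v)$, which is 0 on $G$ and 1 on $H$. The output rule writes this bit into the initial colors. ∎

Let $n=7m$ and fix $s\ge5$. Taking $b_h=\lceil(3m/2)^{1/r}\rceil$ and applying Corollary 18, we find that, for every fixed $r$, the least number of sets that distinguishes these graphs at depth $r$ is

$$2^{\Theta(n^{1/r})}.$$

Each level of nesting therefore improves the exponent, whereas additional ranks in a flat lifting leave the cost at $2^{\Theta(n)}$. Taking $b_h=\lceil\log n\rceil$ shows that polynomial size is first reached at depth $(1+o(1))\log n/\log\log n$. A lower bound of this order for choiceless programs on CFI graphs goes back to [15].

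## VI. Conclusion

In this paper, we determined the expressive power of CCWL under deterministic adaptive lifting. For every pair of graphs, the VC dimension that the cells must reach equals the WL dimension of the pair up to a constant factor. Large cells, high ranks, and repeated lifting can move a network up the WL hierarchy by more than a constant factor only by increasing this parameter. We derived logarithmic bounds for CCs, cyclic liftings, and regular cell complexes of fixed dimension, and a tight product formula for nested cells.

The results do not cover randomized liftings or liftings that break ties arbitrarily, and the constants are not optimized. It remains open whether Corollary 15 holds with the VC dimension of the rings in place of the logarithm of their number, and how the bound for regular cell complexes truly depends on the dimension.
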